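\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{conjecture*}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\title{A sharp vector-contraction inequality in $\ell_p$ for $0<p\leq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zatarain-Vera \cite{ZV} considered the conjecture that, for Lipschitz $h:\ell_p\to\R$, the Rademacher complexity of $h\circ\mathcal F$ is dominated by $\E\sup_{f\in\mathcal F}\|\sum_i\epsilon_if(x_i)\|_p$, disproved it for $1<p<2$, and left $0<p\leq1$ open. We show that the best constant in dimension $d$, over all sample sizes, has order $\max\{\sqrt{\log d},\,d^{2-1/p}\}$ for $0<p\leq1$ and order $d$ for $1\leq p\leq2$. So the conjecture fails for every $p$. For functions $h$ invariant under permutations of the coordinates, it is true if and only if $p\leq 1/2$.
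\end{abstract}

\maketitle

Our results concern the following averages. Throughout, $\epsilon_i$ and $\epsilon_{ij}$ are independent Rademacher variables, $C$ and $c$ are positive universal constants which may change from line to line, and $\asymp$ means equality up to such constants. For every $p>0$ we write $\|x\|_p=(\sum_k|x_k|^p)^{1/p}$. Products of vectors are taken coordinatewise.

\begin{definition}
Let $T$ be a nonempty finite set of real $n\times d$ matrices. Denote the rows of $t\in T$ by $t_i\in\R^d$ and its columns by $t^k\in\R^n$. For $p>0$ put
\[
R_p(T)=\E\sup_{t\in T}\Big\|\sum_i\epsilon_it_i\Big\|_p=\E\sup_{t\in T}\Big(\sum_k|\langle\epsilon,t^k\rangle|^p\Big)^{1/p}.
\]
We call $T$ \emph{ordered} if $\|t^1\|_2\geq\dots\geq\|t^d\|_2$ for every $t\in T$.
\end{definition}

The inequalities of Khintchine and Jensen give, for $1/2\leq p\leq2$ and $t\in T$,
\begin{equation}\label{columns}
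\Big(\sum_k\|t^k\|_2^p\Big)^{1/p}\leq CR_p(T),
\quad\text{so}\quad \|t^k\|_2\leq Ck^{-1/p}R_p(T)\ \text{ if $T$ is ordered.}
\end{equation}
We need two more classical facts. The first is Gaussian concentration \cite{LeTa}, transferred to the cube by a $1$-Lipschitz map. The second follows from Borell's lemma \cite{Borell} and H\"older's inequality.

\begin{theorem}[See \cite{LeTa,Borell}]\label{classical}
\leavevmode
\begin{enumerate}
\item[(i)] Let $U$ be uniformly distributed on $[-1,1]^N$ and let $G_1,\dots,G_M$ be $\Lambda$-Lipschitz for the Euclidean norm. Then $\operatorname{Var}G_1(U)\leq\Lambda^2$ and
\[
\E\max_jG_j(U)\leq\max_j\E G_j(U)+\Lambda\sqrt{2\log M}.
\]
\item[(ii)] If $Z$ is a linear functional of a random vector with a log-concave density, then $\E|Z|\leq C(\E|Z|^r)^{1/r}$ for all $r\geq1/2$.
\end{enumerate}
\end{theorem}

Contraction inequalities remove a Lipschitz loss from a Rademacher complexity. For vector-valued classes the basic result is due to Maurer. We quote the case which we shall use.

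\begin{theorem}[Maurer \cite{Maurer}]\label{maurer}
Let $T$ be a finite set and let $\psi_i:T\to\R$ and $\phi_i:T\to\R^N$, $1\leq i\leq n$, satisfy $\psi_i(t)-\psi_i(t')\leq\|\phi_i(t)-\phi_i(t')\|_2$ for all $t,t'\in T$. If the $u_{ik}$ are independent and uniform on $[-1,1]$, then
\[
\E\sup_{t\in T}\sum_i\epsilon_i\psi_i(t)\leq C\,\E\sup_{t\in T}\sum_{i,k}u_{ik}\phi_i(t)_k.
\]
\end{theorem}

Zatarain-Vera \cite{ZV} proved the analogue for $\ell_p$, $1<p<2$, with $p$-stable multipliers. Both theorems need one multiplier for each pair $(i,k)$. The following statement, formulated in \cite{Maurer} for $p=2$ and in \cite{ZV} for $0<p\leq2$, would need only the original $n$ signs.

\begin{conjecture*}
There is a constant $K$ such that, for every sample $x_1,\dots,x_n\in\mathcal X$, every class $\mathcal F$ of functions $f:\mathcal X\to\ell_p$, and every $h:\ell_p\to\R$ with $|h(x)-h(y)|\leq L\|x-y\|_p$ for all $x,y\in\ell_p$,
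\[
\E\sup_{f\in\mathcal F}\sum_i\epsilon_ih(f(x_i))\leq KL\,\E\sup_{f\in\mathcal F}\Big\|\sum_i\epsilon_if(x_i)\Big\|_p.
\]
\end{conjecture*}

In dimension $d$, the examples of \cite{Maurer,ZV} give $K\geq d^{1-1/p}/2$. This is no obstruction when $p\leq1$, and \cite{ZV} asks in particular about $p=1$ and about functions with bounded image. To cover all exponents at once, we separate the exponent in the Lipschitz condition from the one on the right-hand side. Call a function \emph{symmetric} if it is invariant under permutations of the coordinates.

\begin{definition}
For $0<p\leq2$, $1\leq q\leq2$ and $d\geq2$, let $K_{p,q}(d)$ be the least $K$ such that
\begin{equation}\label{target}
\E\sup_{t\in T}\sum_i\epsilon_ih_i(t_i)\leq KR_p(T)
\end{equation}
for all $n$, all finite sets $T$ of $n\times d$ matrices, and all $h_1,\dots,h_n:\R^d\to\R$ which are $1$-Lipschitz for $\|\cdot\|_q$. Define $K^{\rm sym}_{p,q}(d)$ in the same way, allowing only symmetric $h_i$.
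\end{definition}

The Conjecture corresponds to $t_i=f(x_i)$ and $q=\max\{p,1\}$. Indeed, when $p\leq1$, a function on all of $\R^d$ is $1$-Lipschitz for $\|\cdot\|_p$ if and only if it is $1$-Lipschitz for $\|\cdot\|_1$, as one sees by changing one coordinate at a time. Finite classes suffice because there are finitely many choices of signs. We shall prove that
\begin{equation}\label{answer}
\begin{aligned}
K_{p,q}(d)&\asymp\max\big\{\sqrt{\log d},\,d^{1+1/q-1/p}\big\},\\
K^{\rm sym}_{p,q}(d)&\asymp\max\big\{1,\,d^{1+1/q-1/p}\big\}.
\end{aligned}
\end{equation}
Most of the work is at the critical exponent $p=q/(q+1)$. From now on fix $q\in[1,2]$ and define $\alpha,r,s$ by
\[
\alpha=\frac1q-\frac12,\qquad \frac1r=\frac1q+\frac12,\qquad \frac1s=\frac1q+1.
\]
Thus $0\leq\alpha\leq1/2$, $2/3\leq r\leq1$, and the critical exponent $s$ lies in $[1/2,2/3]$.

Estimating the right-hand side of Theorem \ref{maurer} one coordinate at a time gives $K_{p,q}(d)\leq Cd^{1/r}$, a bound which does not improve as $p$ decreases. The exponent $r$ also appears in the work of Foster and Rakhlin \cite{FR}. For bounded classes and losses, and up to logarithmic factors, they bound the left-hand side of (\ref{target}) by the $\ell_r$ quasi-norm of the worst-case complexities of the coordinate classes. There each coordinate has its own supremum. In $R_p(T)$ there is only one, and the coordinates which matter may vary with both $t$ and $\epsilon$.

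We reach the upper bound through three auxiliary results. The first is a version, for expected suprema and predictable coefficients, of the Grothendieck--Maurey theorem on operators from $\ell_\infty$ to $\ell_s$ \cite{Maurey}. Its proof adapts the well-known truncation proof of Grothendieck's inequality (see \cite[Chapter 1]{DJT}), with a stopping time in place of the truncation.

\begin{proposition}\label{groth}
Let $\mathcal A_j$ be the $\sigma$-field generated by the $\epsilon_{il}$ with $i\leq n$ and $l\leq j$. For $i\leq n$ and $j\leq d$, let $a_{ij}$ be an $\mathcal A_{j-1}$-measurable random vector in a real Hilbert space $H$, and suppose that $\sum_j\|a_{ij}\|^2\leq1$ for every $i$. Then
\begin{equation}\label{grothineq}
\E\sup_{t\in T}\sum_k\Big(\sum_j\Big\|\sum_i\epsilon_{ij}t_{ik}a_{ij}\Big\|^2\Big)^{s/2}\leq CR_s(T)^s.
\end{equation}
\end{proposition}

\begin{proof}
Fix $T$, and let $M$ be the supremum of the left-hand side over all $H$ and all arrays satisfying the hypotheses. It is finite, being at most $\sup_t\sum_k\|t^k\|_1^s$.

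Consider one such array. It involves finitely many vectors, so we may assume that $H$ has finite dimension. Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $H$, independent of the signs, and put $b_{ij}=\langle a_{ij},g_j\rangle$. For fixed signs, $\sum_{i,j}\epsilon_{ij}t_{ik}b_{ij}$ is a centered Gaussian variable with variance $\sum_j\|\sum_i\epsilon_{ij}t_{ik}a_{ij}\|^2$. Hence the left-hand side of (\ref{grothineq}) is at most $CQ(b)$, where
\[
Q(b)=\E_\epsilon\sup_{t\in T}\sum_k\E_g\Big|\sum_{i,j}\epsilon_{ij}t_{ik}b_{ij}\Big|^s.
\]
Let $B\geq3$ and $S_{ij}=\sum_{l\leq j}\epsilon_{il}b_{il}$. Define
\[
E_{ij}=\big\{|b_{il}|\leq B\text{ for all }l\leq j,\ \ |S_{il}|\leq B\text{ for all }l<j\big\},
\]
and write $b'_{ij}=b_{ij}\mathbf 1_{E_{ij}}$ and $b''_{ij}=b_{ij}-b'_{ij}$. For fixed $g$, both are $\mathcal A_{j-1}$-measurable. Since $s\leq1$, we have $Q(b)\leq Q(b')+Q(b'')$.

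We begin with $b''$. Fix the signs. By the inequalities of Chebyshev and Kolmogorov, the event that $|b_{il}|>B$ or $|S_{il}|>B$ for some $l<j$ has probability at most $2/B^2$. This event is independent of $g_j$, so
\[
\sum_j\E_g(b''_{ij})^2\leq\sum_j\Big(\frac{\E_gb_{ij}^4}{B^2}+\frac{2\|a_{ij}\|^2}{B^2}\Big)\leq\frac5{B^2}.
\]
Thus the array $(Bb''_{ij}/\sqrt5)$, with values in the space $L_2$ of the Gaussian measure, again satisfies the hypotheses of the Proposition. Moreover $b''_{ij}$ depends only on $g_1,\dots,g_j$ and is odd in $g_j$. Therefore $b''_{ij}$ and $b''_{i'j'}$ are orthogonal in $L_2$ whenever $j\neq j'$, and Jensen's inequality gives
\[
Q(b'')\leq\E_\epsilon\sup_{t\in T}\sum_k\Big(\sum_j\Big\|\sum_i\epsilon_{ij}t_{ik}b''_{ij}\Big\|_{L_2}^2\Big)^{s/2}\leq(\sqrt5/B)^sM.
\]

For $b'$ we fix $g$ instead, and put $\xi_i=(2B)^{-1}\sum_j\epsilon_{ij}b'_{ij}$. The events $E_{ij}$ decrease in $j$. So $2B\xi_i$ is either $0$ or $S_{ij}$, where $j$ is the last index for which $E_{ij}$ occurs, and hence $|\xi_i|\leq1$. For each nonempty $I\subset\{1,\dots,n\}$, the process $\prod_{i\in I}\sum_{l\leq j}\epsilon_{il}b'_{il}$ is a martingale in $j$, because the increments of its factors are independent and centered given $\mathcal A_{j-1}$. It follows that $\E\prod_{i\in I}\xi_i=0$.

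Given $\xi$, choose independent signs $\delta_i$ with means $\xi_i$. Then $\E\prod_{i\in I}\delta_i=0$ for every nonempty $I$, which says that $\delta$ is uniform on $\{-1,1\}^n$. Since $\E[\langle\delta-\xi,t^k\rangle^2\mid\xi]\leq\|t^k\|_2^2$, every $t\in T$ satisfies
\[
\sum_k|\langle\xi,t^k\rangle|^s\leq\E\Big[\sum_k|\langle\delta,t^k\rangle|^s\,\Big|\,\xi\Big]+\sum_k\|t^k\|_2^s.
\]
By Jensen's inequality and (\ref{columns}), we get $\E_\epsilon\sup_t\sum_k|\langle\xi,t^k\rangle|^s\leq CR_s(T)^s$. Integrating in $g$ yields $Q(b')\leq CB^sR_s(T)^s$. Altogether
\[
M\leq CB^sR_s(T)^s+C(\sqrt5/B)^sM.
\]
As $s\geq1/2$, a large universal $B$ makes the last term at most $M/2$.
\end{proof}

We use this to give each coordinate its own multipliers. Let $U=(u_{ik})$ be an $n\times d$ matrix of independent uniform variables on $[-1,1]$, with columns $u^k$, and define $z(t)\in\R^d$ by
\[
z_k(t)=\langle u^k,t^k\rangle.
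\]

\begin{proposition}\label{decouple}
If $T$ is ordered, then $\E\sup_{t\in T}\|z(t)\|_r\leq CR_s(T)$.
\end{proposition}

\begin{proof}
By homogeneity assume $R_s(T)=1$. Let $\Theta$ be the finite set of all $\theta\in\R^d$ with $\theta_k\in\{0,1/k,2/k,\dots,1\}$ and $\|\theta\|_2\leq3$. Put
\[
F_\theta=\sup_{t\in T}\sum_k\theta_k^s\big(|z_k(t)|+k^{-1/s}\big)^s,\qquad F=\max_{\theta\in\Theta}F_\theta.
\]
For $0\neq y\in\R^d$, the vector $v_k=(|y_k|/\|y\|_r)^{r/2}$ satisfies $\|v\|_2=1$ and $\|vy\|_s=\|y\|_r$. Rounding each $v_k$ up to a multiple of $1/k$ produces an element of $\Theta$. Therefore
\begin{equation}\label{byF}
\sup_{t\in T}\|z(t)\|_r\leq F^{1/s}.
\end{equation}
By (\ref{columns}), $\|t^k\|_2\leq Ck^{-1/s}$, so $(|z_k(t)|+k^{-1/s})^s$ is a $(C/k)$-Lipschitz function of $u^k$. Note that $\theta_k^{2s}\leq\theta_k$. By the Cauchy--Schwarz inequality, the Lipschitz constant of $F_\theta$ as a function of the columns $(u^k)_{k\geq m}$ is at most
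\begin{equation}\label{lip}
C\Big(\sum_{k\geq m}\theta_kk^{-2}\Big)^{1/2}\leq Cm^{-3/4}.
\end{equation}

The maximizing $\theta$ depends on all of $U$. We show that a predictable choice is almost as good. Let $\mathcal B_j$ be generated by the $u^k$ with $k<2^j$, and set $\Theta_0=\Theta$. Suppose that $\Theta_j$ is a nonempty $\mathcal B_j$-measurable subset of $\Theta$ whose elements agree in all coordinates $k<2^j$. Partition it according to the values of the coordinates $2^j\leq k<2^{j+1}$. There are at most $2^{(j+1)2^j}$ classes. Let $\Theta_{j+1}$ be the class $\Theta'$ which maximizes $\E[\max_{\theta\in\Theta'}F_\theta\mid\mathcal B_j]$, with ties broken by a fixed rule. Theorem \ref{classical}(i), applied conditionally on $\mathcal B_j$, and (\ref{lip}) give
\[
\E\max_{\theta\in\Theta_j}F_\theta\leq\E\max_{\theta\in\Theta_{j+1}}F_\theta+C2^{-3j/4}\sqrt{(j+1)2^j}.
\]
Once $2^j>d$, the set $\Theta_j$ consists of a single random vector $\hat\theta$, and $\hat\theta_k$ depends only on $u^1,\dots,u^{k-1}$. The errors are summable, so $\E F\leq\E F_{\hat\theta}+C$.

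Write $u_{ij}=\epsilon_{ij}|u_{ij}|$ and condition on all the $|u_{ij}|$. Apply Proposition \ref{groth} with $H=\R$ and $a_{ij}=\hat\theta_j|u_{ij}|/3$, keeping only the term $j=k$ of the sum over $j$. We obtain
\[
\E\sup_{t\in T}\sum_k|\hat\theta_kz_k(t)|^s\leq C.
\]
Also $\sum_k\hat\theta_k^s/k\leq\sum_k\hat\theta_k^{1/2}/k\leq C$ by H\"older's inequality. Hence $\E F\leq C$. By (\ref{lip}) with $m=1$ and Theorem \ref{classical}(i), $\E F^2\leq C$ as well. Since $1/s\leq2$, the claim follows from (\ref{byF}).
\end{proof}

To apply Theorem \ref{maurer} we must dominate $\|\cdot\|_q$ by a weighted Euclidean norm. The weights may depend on $t$, but not on $U$. The next Lemma finds such weights. It uses the fact that a softmax choice of $t$ makes the conditional laws of $U$ log-concave, an idea we take from the solution of Talagrand's convexity problem by Hua, Song and Tudose \cite[Proposition 3.3]{HST}.

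\begin{lemma}\label{weights}
There are integers $\lambda_k(t)$, for $t\in T$ and $k\leq d$, with $1\leq\lambda_k(t)\leq\lceil k^{4\alpha/3}\rceil$, such that
\begin{enumerate}
\item[(i)] $\|x\|_q\leq\sqrt5\,\|\lambda(t)x\|_2$ for all $x\in\R^d$ and $t\in T$;
\item[(ii)] $\E\sup_{t\in T}\langle\lambda(t),z(t)\rangle\leq C\,\E\sup_{t\in T}\|z(t)\|_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $q=2$, then $r=1$ and we take $\lambda_k(t)=1$. Otherwise $\alpha>0$, and we consider the compact convex set
\[
D=\Big\{\mu\in\R^d:\ 1\leq\mu_k\leq k^{4\alpha/3},\ \ \sum_k\mu_k^{-1/\alpha}\leq5\Big\}.
\]
By H\"older's inequality, $\|x\|_q\leq5^\alpha\|\mu x\|_2$ for every $\mu\in D$. Given $y\neq0$, let $\mu_k=\max\{|y_k|^r/\|y\|_r^r,\,k^{-4/3}\}^{-\alpha}$. Since $\sum_kk^{-4/3}<4$, this vector is in $D$. Since $1-r\alpha=r$, it satisfies $\sum_k\mu_k|y_k|\leq\|y\|_r$. Thus
\begin{equation}\label{minD}
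\min_{\mu\in D}\langle\mu,y\rangle\leq\|y\|_r\qquad\text{for all }y\in\R^d.
\end{equation}

Fix $\beta>0$ and let $\lambda\in D^T$ minimize the smooth function
\[
\Phi(\lambda)=\frac1\beta\,\E\log\sum_{t\in T}e^{\beta\langle\lambda(t),z(t)\rangle}.
\]
Let $\tau$ be a random element of $T$ with
\[
\PP(\tau=t\mid U)=\frac{e^{\beta\langle\lambda(t),z(t)\rangle}}{\sum_{t'\in T}e^{\beta\langle\lambda(t'),z(t')\rangle}},
\]
and put $\bar z(t)=\E[z(t)\mid\tau=t]$. The gradient of $\Phi$ with respect to $\lambda(t)$ is $\PP(\tau=t)\bar z(t)$, and $\PP(\tau=t)>0$. So minimality and (\ref{minD}) give
\[
\langle\lambda(t),\bar z(t)\rangle=\min_{\mu\in D}\langle\mu,\bar z(t)\rangle\leq\|\bar z(t)\|_r.
\]
The logarithm of $\PP(\tau=t\mid U)$ is a linear function of $U$ minus a convex one. Hence $U$ has a log-concave density given $\tau=t$. Applying Theorem \ref{classical}(ii) to each $z_k(t)$, and then Jensen's inequality with $r\leq1$, we find
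\[
\|\bar z(t)\|_r\leq C\big(\E[\|z(t)\|_r^r\mid\tau=t]\big)^{1/r}\leq C\,\E[\|z(t)\|_r\mid\tau=t].
\]
The conditional entropy of $\tau$ given $U$ is at most $\log|T|$. Therefore
\begin{align*}
\E\sup_{t\in T}\langle\lambda(t),z(t)\rangle\leq\Phi(\lambda)&\leq\E\langle\lambda(\tau),\bar z(\tau)\rangle+\frac{\log|T|}\beta\\
&\leq C\,\E\sup_{t\in T}\|z(t)\|_r+\frac{\log|T|}\beta.
\end{align*}
For large $\beta$ this is (ii); note that $\E\sup_t\|z(t)\|_r>0$ if $|T|>1$. Finally, round each $\lambda_k(t)$ up to an integer. This preserves (i) and changes $\langle\lambda(t),z(t)\rangle$ by at most $\|z(t)\|_1\leq\|z(t)\|_r$.
\end{proof}

We can now prove the contraction inequality.

\begin{theorem}[Vector-contraction inequality with one sign per sample point]\label{upper}
Let $0<p\leq2$, $1\leq q\leq2$, $d\geq2$ and $\gamma=1+1/q-1/p$. Then
\[
K_{p,q}(d)\leq C\max\{\sqrt{\log d},\,d^\gamma\}\qquad\text{and}\qquad K^{\rm sym}_{p,q}(d)\leq C\max\{1,\,d^\gamma\}.
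\]
\end{theorem}

\begin{proof}
If $p<s$ then $R_s(T)\leq R_p(T)$, so we may assume $p\geq s$. Then $\gamma=1/s-1/p\geq0$ and $R_s(T)\leq d^\gamma R_p(T)$.

For each $t\in T$ choose a permutation $\pi_t$ such that the columns $\tilde t^k=t^{\pi_t(k)}$ have nonincreasing Euclidean norms. The set $\tilde T$ of the matrices $\tilde t$ is ordered, and it has the same averages $R_p$ and $R_s$ as $T$. Apply Lemma \ref{weights} to $\tilde T$ and write $\lambda(t)$ for the weights of $\tilde t$. By Proposition \ref{decouple},
\begin{equation}\label{merged}
\E\sup_{t\in T}\sum_k\lambda_k(t)\langle u^k,\tilde t^k\rangle\leq Cd^\gamma R_p(T).
\end{equation}

Give $t$ the label $\omega_k(t)=(\lambda_k(t),\pi_t(k))$ at position $k$, and let $\Omega_k=\{\omega_k(t):t\in T\}$. Since $\lambda_k(t)\leq k$, we have $|\Omega_k|\leq kd$. Take orthonormal vectors $e_{k,\omega}$, for $k\leq d$ and $\omega\in\Omega_k$, and define
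\[
\phi_i(t)=\sum_k\lambda_k(t)\,\tilde t_{ik}\,e_{k,\omega_k(t)}.
\]
For $t,t'\in T$, let $A=\{k:\omega_k(t)=\omega_k(t')\}$. In the canonical basis of $\R^d$,
\[
t_i-t'_i=\sum_{k\in A}(\tilde t_{ik}-\tilde t'_{ik})e_{\pi_t(k)}+\sum_{k\notin A}\tilde t_{ik}e_{\pi_t(k)}-\sum_{k\notin A}\tilde t'_{ik}e_{\pi_{t'}(k)}.
\]
By Lemma \ref{weights}(i), each of the three sums has $\ell_q$ norm at most $\sqrt5\,\|\phi_i(t)-\phi_i(t')\|_2$. So Theorem \ref{maurer} applies to $\psi_i(t)=h_i(t_i)$ and $3\sqrt5\,\phi_i$, and gives
\begin{equation}\label{labelled}
\E\sup_{t\in T}\sum_i\epsilon_ih_i(t_i)\leq C\,\E\sup_{t\in T}\sum_k\lambda_k(t)\langle u^{k,\omega_k(t)},\tilde t^k\rangle,
\end{equation}
where the $u^{k,\omega}$ are independent and uniform on $[-1,1]^n$.

For $k=1,\dots,d$ in turn, we replace all the vectors $u^{k,\omega}$ by the single vector $u^k$. Condition on the vectors at the other positions. Splitting $T$ according to $\omega_k(t)$, we can write the supremum as $\max_{\omega\in\Omega_k}G_\omega(u^{k,\omega})$. By (\ref{columns}) and $\alpha\leq1/2$, each $G_\omega$ has Lipschitz constant at most
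\[
\Lambda_k=\sup_{t\in T}\lambda_k(t)\|\tilde t^k\|_2\leq Ck^{4\alpha/3-1/p}R_p(T)\leq Ck^{\gamma-4/3}R_p(T).
\]
By Theorem \ref{classical}(i),
\begin{align*}
\E\max_\omega G_\omega(u^{k,\omega})&\leq\max_\omega\E G_\omega(u^k)+\Lambda_k\sqrt{2\log|\Omega_k|}\\
&\leq\E\max_\omega G_\omega(u^k)+\Lambda_k\sqrt{2\log|\Omega_k|}.
\end{align*}
After $d$ steps, (\ref{labelled}) and (\ref{merged}) give
\[
\E\sup_{t\in T}\sum_i\epsilon_ih_i(t_i)\leq C\Big(d^\gamma+\sum_{k\leq d}k^{\gamma-4/3}\sqrt{\log|\Omega_k|}\Big)R_p(T).
\]
Since $|\Omega_k|\leq d^2$ and $k^{\gamma-4/3}\leq\max\{1,d^{\gamma-1/6}\}k^{-7/6}$, the last sum is at most $C\max\{\sqrt{\log d},d^\gamma\}$. This proves the first bound.

If the $h_i$ are symmetric, then $h_i(t_i)=h_i(\tilde t_i)$. We may therefore replace $T$ by $\tilde T$ from the start and take every $\pi_t$ to be the identity. Then $|\Omega_k|\leq k$, and the sum is at most $d^\gamma\sum_kk^{-4/3}\sqrt{\log k}\leq Cd^\gamma$.
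\end{proof}

Neither bound can be improved. The examples store a pattern of signs in one of many well-separated vectors and let $h$ read it back. This device is familiar from the lower bounds of Feldman \cite{Feldman} and of Magen and Shamir \cite{MS}. What we have to arrange in addition is that $R_p(T)$ stays small.

\begin{theorem}\label{lower}
With $p,q,d,\gamma$ as in Theorem \ref{upper},
\[
K_{p,q}(d)\geq c\sqrt{\log d}\qquad\text{and}\qquad K_{p,q}(d)\geq K^{\rm sym}_{p,q}(d)\geq c\max\{1,\,d^\gamma\}.
\]
In each case the rows $t_i$ can be taken in the unit ball of $\ell_p$, and all the $h_i$ equal to one $1$-Lipschitz function $h:\ell_q\to\R$, which is symmetric in the second case.
\end{theorem}

\begin{proof}
Replacing $T$ by $\eta T$ and $h$ by $\eta h(\cdot/\eta)$ multiplies both sides of (\ref{target}) by $\eta$. So the condition on the unit ball can always be met.

For the first bound, let $m=\lfloor\log_2d\rfloor$ and index $2^m$ of the basis vectors by $\sigma\in\{-1,1\}^m$. Let the list $x_1,\dots,x_n$ consist of $4^l$ copies of $2^{-l}$ for each $l=1,\dots,m$. Let $T$ consist of the $2^m$ matrices with rows $t_i=x_ie_\sigma$. Define
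\[
h(2^{-l}e_\sigma)=\sigma_l2^{-l}/3.
\]
This is $1$-Lipschitz on these points. Indeed, $(2^{-l}+2^{-l'})/3$ is at most $\max\{2^{-l},2^{-l'}\}$, and it is also at most $|2^{-l}-2^{-l'}|$ when $l\neq l'$. Extend $h$ to $\ell_q$ by McShane's formula. By Khintchine's inequality,
\[
\E\sup_{t\in T}\sum_i\epsilon_ih(t_i)=\frac13\sum_{l=1}^m2^{-l}\,\E\Big|\sum_{i\leq4^l}\epsilon_i\Big|\geq cm,
\]
while $R_p(T)=\E|\sum_i\epsilon_ix_i|\leq\sqrt m$.

For the second bound, the choice $n=1$, $T=\{0,e_1\}$, $h=\|\cdot\|_q$ gives $K^{\rm sym}_{p,q}(d)\geq1/2$. As $\gamma\leq3/2$, it remains to prove the bound $cd^\gamma$ for $d$ larger than a universal constant. Put $m=\lfloor d/8\rfloor$. Choose subsets $A_1,\dots,A_d$ of $\{1,\dots,m\}$ independently and uniformly, and define
\[
v(\sigma)=\Big(\prod_{l\in A_k}\sigma_l\Big)_{k\leq d}\in\{-1,1\}^d,\qquad\sigma\in\{-1,1\}^m.
\]
For $\sigma\neq(1,\dots,1)$ the coordinates of $v(\sigma)$ are independent uniform signs, and always $v(\sigma)v(\sigma')=v(\sigma\sigma')$. By Hoeffding's inequality, outside an event of probability at most $2^me^{-d/8}+d^22^{-m}<1$, the sets $A_k$ are distinct and $v(\sigma),v(\sigma')$ differ in at least $d/4$ coordinates whenever $\sigma\neq\sigma'$. Fix such sets. Because they are distinct, the average of $v(\sigma)v(\sigma)^{\mathsf T}$ over $\sigma$ is the identity matrix.

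For $l\leq m$ let $w_l=4l\,(d,d-1,\dots,1)$, and let $P$ be the set of all points $v(\sigma)+w_l$. These points have positive decreasing coordinates, and their mutual $\ell_q$ distances are at least $2(d/4)^{1/q}$. Hence
\[
h(v(\sigma)+w_l)=\sigma_l\,(d/4)^{1/q}
\]
is $1$-Lipschitz on $P$. Let $x^*$ be the nonincreasing rearrangement of $(|x_k|)$, and recall that $\|x^*-y^*\|_q\leq\|x-y\|_q$. Then $x\mapsto\min_{a\in P}\{h(a)+\|x^*-a\|_q\}$ is a symmetric $1$-Lipschitz extension of $h$ to $\ell_q$.

Now let $N\to\infty$ with $d$ fixed. Let $Y$ be the set of all $y=(y^1,\dots,y^N)$, with $y^j\in\{-1,1\}^m$, for which $\sum_jv(y^j)v(y^j)^{\mathsf T}$ has operator norm at most $2N$. By the law of large numbers, a uniformly chosen $y$ lies in $Y$ with probability $1-o(1)$. Take $n=Nm$, index the rows by the pairs $(j,l)$, and let $T$ consist of the matrices with rows
\[
t_{(j,l)}=v(y^j)+w_l,\qquad y\in Y.
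\]
With probability $1-o(1)$ the choice $y^j_l=\epsilon_{jl}$ is available, and in any case $|h|=(d/4)^{1/q}$ on $P$. Therefore
\[
\E\sup_{t\in T}\sum_{j,l}\epsilon_{jl}h(t_{(j,l)})\geq(1-o(1))\,Nm\,(d/4)^{1/q}.
\]
On the other hand, every $y\in Y$ satisfies $\|\sum_jb_jv(y^j)\|_2\leq\sqrt{2N}\,\|b\|_2$ for all $b\in\R^N$. Use this with $b_j=\sum_l\epsilon_{jl}$, and note that $\E\|\sum_{j,l}\epsilon_{jl}w_l\|_2=O(\sqrt N)$. We get
\[
R_p(T)\leq d^{1/p-1/2}R_2(T)\leq(1+o(1))\,d^{1/p-1/2}N\sqrt{2m}.
\]
Thus $K^{\rm sym}_{p,q}(d)\geq\sqrt{m/2}\,(d/4)^{1/q}d^{1/2-1/p}\geq cd^\gamma$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove (\ref{answer}). For the Conjecture they say the following.

\begin{corollary}
Let $0<p\leq2$.
\begin{enumerate}
\item[(i)] For classes with values in $\ell_p^d$, $d\geq2$, the best constant in the Conjecture satisfies
\[
K\asymp\begin{cases}
\sqrt{\log d}, & 0<p\leq1/2,\\
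\max\{\sqrt{\log d},\,d^{2-1/p}\}, & 1/2\leq p\leq1,\\
d, & 1\leq p\leq2.
\end{cases}
\]
In particular the Conjecture is false in $\ell_p$ for every $p$, even for classes of functions with values in the unit ball.
\item[(ii)] For symmetric $h$, the Conjecture holds in $\ell_p$ if and only if $p\leq1/2$, and then $K$ can be taken independent of $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $q=\max\{p,1\}$ in the two Theorems. Only the passage to infinite dimension in the positive part of (ii) needs comment. Take a finite class and truncate each $f(x_i)$ to its first $d$ coordinates. This does not increase the right-hand side of the Conjecture, and the left-hand side converges to its original value as $d\to\infty$ because $h$ is continuous.
\end{proof}

The same truncation shows how far one has to go to repair the cases refuted in \cite{Maurer,ZV}. For symmetric Lipschitz functions on $\ell_q$, $1\leq q\leq2$, a dimension-free inequality with $\|\cdot\|_p$ on the right-hand side holds exactly when $p\leq q/(q+1)$. In Maurer's Euclidean setting the threshold is $p=2/3$.

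A particular symmetric function may allow a larger exponent. Consider $h(x)=\|x\|_1$, the function tested at the end of \cite{ZV}. By the Corollary it satisfies the Conjecture for $p\leq1/2$. In the other direction, let $H_1,\dots,H_d$ be the rows of a Hadamard matrix, and let $T$ consist of the matrices with rows $t_i\in\{0,H_i\}$. Then
\[
\E\sup_{t\in T}\sum_i\epsilon_i\|t_i\|_1=\frac{d^2}2,\qquad R_p(T)\leq d^{1/p-1/2}R_2(T)=d^{1/p+1/2}.
\]
So this function violates the Conjecture for $2/3<p\leq1$. We have not decided its behavior for $1/2<p\leq2/3$.

\end{document}
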